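# Loss of Ergodicity under Small Serial Dependency of Input Processes: Sharp Worst-Case Asymptotics

Claude

*Autonomous unpublished manuscript*

## Abstract

Lam measures the serial dependency of a simulation input of Markov order $p$ by Pearson coefficients $\phi_1^2,\dots,\phi_p^2$, one for each lag. We ask how much probability a stationary input can place outside its main ergodic component when all these coefficients are at most $\eta$. For $p=1$ and $\eta<1$ it can place none. For fixed $p\ge2$ and an atomless marginal, we prove that the worst case is
$$\left[\Big(\tfrac{1+\sqrt5}{2}\Big)^{\frac{p-2}{p-1}}+o(1)\right]\eta^{\frac{2p-1}{2p-2}}\qquad(\eta\to0).$$
This is also the worst-case probability that a stable single-server queue becomes unstable, provided that some input values overload the server. In the same setting, the worst-case mean squared error of a bounded, non-constant time average over $T$ steps has order $1/T+\eta^{(2p-1)/(2p-2)}$, uniformly in $T$. The main tool is a bound on the dependency between two adjacent blocks of an arbitrary stationary process in terms of its $\phi^2$-coefficients.

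## 1 Introduction

Steady-state simulation relies on one long run being representative of the model. An i.i.d. input guarantees this, but real inputs are seldom independent, and dependency can change the performance of a queue substantially [9]. Lam [8] proposed to assess this risk without fitting a time-series model. One fixes the marginal distribution, bounds the dependency added at each lag by a $\phi^2$-coefficient, and optimizes the output over all Markov inputs that obey the bounds. At a fixed horizon, the worst case exceeds the i.i.d. value by at most a linear combination of the square roots of the bounds, up to smaller terms.

We ask a question that precedes any use of these neighborhoods in steady state. *Are the inputs in them ergodic, and if not, by how much can they fail?* The question comes from a feature of the coefficients in [8]. The lag-$k$ coefficient measures the dependency between $X_0$ and $X_k$ given the values between them, and then averages over those values. At lag one there is nothing to average over. From lag two onward, dependency can be total after a rare history and still cost little.

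We show that this lets the input have a *trap*, a shift-invariant event of small positive probability on which it behaves atypically forever. For atomless marginals and fixed $p\ge 2$, we find the largest probability of a trap, including its leading constant, whenever the bounds at lags $p-1$ and $p$ are comparable to the largest bound. The exponents are $3/2,\,5/4,\,7/6,\dots$ for $p=2,3,4,\dots$, and only the last three lags affect the constant. For $p\ge3$ the exponent is not a multiple of $1/2$, so no power series in $\sqrt\eta$ describes the effect.

The extremal input is simple, and most of the work lies in showing that nothing does better. The dependency between $a$ past and $b$ future values is built from $ab$ conditional likelihood ratios. We show that, on rare events, these can together inflate a probability only as much as $a+b-1$ of them could. This determines the exponent. An entropy argument then determines the constant.

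We end with related work. Worst-case analysis over divergence neighborhoods is developed in [5, 7, 8]. For first-order chains, $\phi^2$ dominates the squared maximal correlation [13], which leads to geometric mixing; see [1]. Peyre [12] bounds the dependency between blocks from conditional maximal correlations, but needs them to be small for *every* value of the conditioning variables. Relative entropy rates [6, 11] do apply to averaged coefficients. They give a bound $O(\eta)$ for traps that shift a bounded mean by a fixed amount, and this bound is not of the right order for any $p$. Our mixing estimate is a quantitative relative of "$\rho$-mixing except on small sets" [2], and its passage from events to functions follows the interpolation idea of [3]. The information inequalities we use are standard [4]. To our knowledge, neither the question nor the block bound has appeared before.

## 2 Problem Framework

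Let $(X_t)_{t\in\mathbb Z}$ be a stationary process on a standard Borel space, with law $P$ and marginal $\mu$. Write $X_{s:t}=(X_s,\dots,X_t)$. The *middle* of the window $X_{0:k}$ is $X_{1:k-1}$, which is empty when $k=1$.

Let $\tilde P_k$ be the law of $X_{0:k}$ that agrees with $P$ on $X_{0:k-1}$ and on $X_{1:k}$, and makes $X_0$ and $X_k$ conditionally independent given the middle. Following [8, Section 5], define
$$L_k=\frac{dP}{d\tilde P_k},\qquad \phi_k^2=\tilde E_k(L_k-1)^2,$$
with $\phi_k^2=\infty$ if the density does not exist. A Markov process of order $p$ (called $p$-dependent in [8]) has $\phi_k^2=0$ for $k>p$.

Let $\mathcal B_p=\mathcal B_p(\eta_1,\dots,\eta_p)$ be the set of stationary Markov laws of order $p$ with marginal $\mu$ and $\phi_k^2\le\eta_k$ for $k\le p$. Put $\eta=\max_k\eta_k$. Our program is
$$\tau_p=\sup\{P(I):\ P\in\mathcal B_p,\ I\text{ shift-invariant},\ P(I)\le 1/2\}.\tag{1}$$
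We call an event $I$ in (1) with positive probability a trap.

If $\tau_p<1/3$, every $P\in\mathcal B_p$ has an ergodic component of probability at least $1-\tau_p$. Indeed, a union of two traps has probability at most $2\tau_p<1-\tau_p$, so it is again a trap. Hence there is a largest trap, if there is any, and its complement is an atom of the invariant $\sigma$-field.

We will need one crude estimate. The chain rule writes the mutual information between $X_{1-p:0}$ and $X_{1:p}$ as a sum of $p^2$ terms of the form $E\log L_k\le\log(1+\phi_k^2)\le\eta$. By Pinsker's inequality,
$$|P(A\cap B)-P(A)P(B)|\le p\sqrt\eta\qquad\text{for }A\in\sigma(X_{1-p:0}),\ B\in\sigma(X_{1:p}).\tag{2}$$

Throughout, $C$ is a finite constant that may change from line to line. It may depend on fixed parameters such as $p$, but not on $P$, $\eta$ or the horizon.

## 3 A Warm-Up: Orders One and Two

We begin with two lemmas that hold for every $p$. The first says what a trap costs at the last lag.

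**Lemma 1.** *Let $P\in\mathcal B_p$ and let $I$ be invariant. Up to null sets, $I$ is determined by any $p$ consecutive values. Moreover, $q=P(I\mid X_{1:p-1})$ satisfies*
$$P(0<q<1)\le\eta_p,\qquad P(q>0)\le\eta_p+P(I).$$

*Proof.* Approximating $I$ by cylinder events and shifting shows that, up to null sets, $I$ belongs to both $\sigma(X_t:t\le p)$ and $\sigma(X_t:t\ge1)$. These are conditionally independent given $X_{1:p}$. So $P(I\mid X_{1:p})$ equals its own square, which proves the first claim.

Write $1_I=f(X_{0:p-1})=f(X_{1:p})$ and $s=P(0<q<1)$, and set
$$F=\frac{(f(X_{0:p-1})-q)(f(X_{1:p})-q)}{q(1-q)}\,1\{0<q<1\}.$$
Then $EF=s$, whereas conditional independence gives $\tilde E_pF=0$ and $\tilde E_pF^2=s$. Hence $s=\tilde E_p[(L_p-1)F]\le\sqrt{\eta_ps}$, and $s\le\eta_p$. Finally, $P(q=1)\le P(I)$. ∎

The second lemma builds traps by adding dependency only after runs of visits to a set $U$.

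**Lemma 2.** *Let $\mu(U)=c\in(0,1)$ and $r_1,\dots,r_{p-1}\in[0,1)$. Define*
$$a_1=c,\qquad a_{k+1}=a_k+r_k(1-a_k),\qquad w_0=1,\qquad w_k=a_1\cdots a_k.$$
*There is a stationary Markov law of order $p$ with marginal $\mu$ and*
$$\phi_k^2=w_{k-1}r_k^2\quad(k<p),\qquad\phi_p^2=w_{p-1},$$
*under which $I=\{X_t\in U\text{ for all }t\}$ has probability $w_p$. Given $I$, the $X_t$ are i.i.d. with law $\mu(\cdot\mid U)$.*

*Proof.* Put $r_p=1$. Starting from Bernoulli$(c)$, we construct laws on binary words of increasing length, in which $k$ consecutive ones have probability $w_k$.

To pass from length $k$ to length $k+1$, give both subwords of length $k$ the law already constructed. If the middle contains a zero, make the two end letters conditionally independent. The all-ones middle has probability $w_{k-1}$, and given it each end letter is Bernoulli$(a_k)$. In this case make the ends equal with probability $r_k$, and independent otherwise. Their conditional $\phi^2$-coefficient is $r_k^2$, and both equal one with conditional probability $a_ka_{k+1}$. Thus $\phi_k^2=w_{k-1}r_k^2$, and $k+1$ consecutive ones have probability $w_{k+1}$.

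The law on words of length $p+1$ defines a stationary binary Markov process of order $p$. Since $r_p=1$, a run of $p$ ones continues forever in both directions. Now replace each one by an independent draw from $\mu(\cdot\mid U)$, and each zero by an independent draw from $\mu(\cdot\mid U^c)$. This preserves the Markov order and every $L_k$. ∎

**Proposition 1.** *If $\eta_1<1$, then $\tau_1=0$. If $\mu$ is atomless, then as $\eta_1,\eta_2\to0$, at any relative rates,*
$$\tau_2=(1+o(1))\,\eta_2\,(\eta_2+\sqrt{\eta_1}).$$

*Proof.* For $p=1$, the variable $q$ in Lemma 1 is the constant $P(I)$, which must therefore be $0$ or $1$.

For $p=2$, Lemma 2 with $c=\eta_2$ and $r_1=\sqrt{\eta_1}$ gives a trap of probability
$$\eta_2\big(\eta_2+\sqrt{\eta_1}(1-\eta_2)\big).\tag{3}$$
Conversely, let $I$ be a trap of probability $\delta$, and let $A=\{x:P(I\mid X_1=x)>0\}$. On $I$, both $X_0$ and $X_1$ lie in $A$ almost surely. By Cauchy–Schwarz and Lemma 1,
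$$\delta\le\mu(A)^2+\sqrt{\eta_1}\,\mu(A)\le(\eta_2+\delta)(\eta_2+\delta+\sqrt{\eta_1}).$$
The last factor is eventually at most $2/3$, so $\delta\le2\eta_2$. That factor is then $o(1)$, so $\delta=o(\eta_2)$. Substituting this on the right proves the upper bound. ∎

## 4 Traps of General Order

### 4.1 Main Results

For $p\ge2$, write
$$\gamma=\frac{2p-1}{2p-2}.$$
We call the radii *balanced* if $\eta_{p-1},\eta_p\ge\beta\eta$ for a fixed $\beta>0$. The other radii may be arbitrarily small, or zero.

**Theorem 1.** *Fix $p\ge2$ and an atomless $\mu$. As $\eta\to0$ through balanced radii,*
$$\tau_p=(1+o(1))\;\eta_{p-1}^{1/2}\;\eta_p^{1/(p-1)}\left(\frac{\sqrt{\eta_{p-2}}+\sqrt{\eta_{p-2}+4\eta_p}}{2}\right)^{\frac{p-2}{p-1}},\tag{4}$$
*where the last factor is omitted for $p=2$. In particular, if all radii equal $\eta$, then*
$$\tau_p=(1+o(1))\Big(\tfrac{1+\sqrt5}{2}\Big)^{\frac{p-2}{p-1}}\eta^{\gamma}.$$
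*The bound $\tau_p\le C\eta^\gamma$ holds for every marginal and all sufficiently small radii, with $C$ depending only on $p$.*

The extremal input explains the formula. The set $U$ in Lemma 2 has probability of order $\eta^{1/(p-1)}$. A run of $p-1$ visits to $U$ is then rare enough for total dependency after it to fit within $\eta_p$. The budget at lag $p-1$ moves as much probability as possible onto runs of length $p$, which never end. The budget at lag $p-2$ permits a smaller $U$, and the optimal size solves a quadratic equation. That equation produces the golden ratio. The computation is in Appendix A.

The upper bound rests on the following result, which needs neither a Markov property nor an assumption on $\mu$.

**Theorem 2.** *Let $a,b\ge1$ and $n=a+b$. Suppose a stationary process has $\phi_k^2\le\eta$ for $1\le k<n$. Then for all $A\in\sigma(X_{1-a:0})$ and $B\in\sigma(X_{1:b})$,*
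$$P(A\cap B)\le C\max\Big\{P(A)P(B),\ \eta^{1-1/n}\big(P(A)P(B)\big)^{1/n}\Big\},\tag{5}$$
*where $C$ depends only on $a$ and $b$.*

For $a=b=1$ this is Cauchy–Schwarz. For $a=b=p\ge2$, the traps in Theorem 1 make the two sides of (5) comparable.

### 4.2 The Dependency Bound for Adjacent Blocks

We condition on $A\cap B$ and track how much each window reveals about this event. The first lemma treats a single window.

**Lemma 3.** *Let $I$ be any event of probability $\delta>0$, and let $Q=P(\cdot\mid I)$. Take a window of length $k+1$ with $\phi_k^2<\infty$, and let $L$ be its ratio $L_k$. Let $\ell,\ell',\ell'',\ell^\circ$ be the values of $P(I\mid\cdot)/\delta$ given, respectively, the whole window, all but its last entry, all but its first entry, and its middle. Define, $Q$-almost surely,*
$$R=\frac{\ell'\ell''}{\ell^\circ\ell L},\qquad V=\frac{(L-1)^2}{\ell L}.$$
*Then $E_QR\le1$, $E_QV\le\phi_k^2$, and $L\le2+\ell V$.*

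*Proof.* On the window, $dQ/d\tilde P_k=\ell L$. This gives $E_QV\le\tilde E_k(L-1)^2$ and
$$E_QR\le\tilde E_k\big[\ell'\ell''/\ell^\circ;\ \ell^\circ>0\big].$$
Under $\tilde P_k$, the variables $\ell'$ and $\ell''$ are conditionally independent given the middle, and each has conditional mean $\ell^\circ$. So the right side equals $E\ell^\circ=1$. Lastly, $\ell V=L-2+1/L$. ∎

After taking logarithms, Lemma 3 says that the information in a window is nearly supermodular until it crosses a threshold. Beyond the threshold, losses are allowed. The next lemma shows that these losses accumulate like the perimeter of a rectangle rather than its area.

**Lemma 4.** *Let $a,b\ge0$ be integers with $a+b\ge1$, and let $\varepsilon,\kappa\ge0$. Suppose the real array $(Z_{ij})_{0\le i\le a,\,0\le j\le b}$ satisfies $Z_{ij}\le\varepsilon$ everywhere, and*
$$Z_{i,j-1}+Z_{i-1,j}-Z_{i-1,j-1}\le Z_{ij}+\max(Z_{ij},0)+\kappa\qquad(i,j\ge1).\tag{6}$$
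*Then*
$$Z_{a0}+Z_{0b}-Z_{00}\le(a+b)\varepsilon+ab\kappa.$$

*Proof.* We use induction on $ab$. If $ab=0$, the left side is a single entry and is at most $\varepsilon$.

Let $ab\ge1$. If $Z_{ij}\le0$ for all $i,j\ge1$, summing (6) bounds the left side by $Z_{ab}+ab\kappa\le ab\kappa$.

Otherwise, choose $(i,j)$ minimal in the coordinatewise order among points with $i,j\ge1$ and $Z_{ij}>0$. Summing (6) over $[1,i]\times[1,j]$ gives
$$Z_{i0}+Z_{0j}-Z_{00}\le2Z_{ij}+ij\kappa.$$
The induction hypothesis on $[i,a]\times[0,j]$ and on $[0,i]\times[j,b]$ gives
$$Z_{a0}+Z_{ij}-Z_{i0}\le(a-i+j)\varepsilon+(a-i)j\kappa,$$
$$Z_{ij}+Z_{0b}-Z_{0j}\le(i+b-j)\varepsilon+i(b-j)\kappa.$$
Add the three inequalities. The terms in $Z_{ij}$ cancel, and the coefficients of $\kappa$ sum to at most $ab$. ∎

*Proof of Theorem 2.* Let $I=A\cap B$, and assume $\delta=P(I)>0$. Put $Q=P(\cdot\mid I)$, $\bar\eta=\max(\eta,\delta)$, and
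$$\ell_{ij}=P(I\mid X_{1-i:j})/\delta\qquad(0\le i\le a,\ 0\le j\le b).$$
Thus $\ell_{00}=1$, and $0<\ell_{ij}\le1/\delta$ holds $Q$-almost surely.

For $i,j\ge1$, Lemma 3 applied to $X_{1-i:j}$ gives variables $R_{ij}$ and $V_{ij}$ with $Q$-means at most $1$ and $\bar\eta$. Since $\ell_{a0}$ vanishes outside $A$,
$$E_Q[1/\ell_{a0}]=P(\ell_{a0}>0)\le P(A).$$
Likewise, $E_Q[1/\ell_{0b}]\le P(B)$.

Let $K=2ab+3$. By Markov's inequality, with positive $Q$-probability each of these $2ab+2$ variables is at most $K$ times the stated bound on its mean. Fix such a sample point. There,
$$\frac{\ell_{i,j-1}\ell_{i-1,j}}{\ell_{i-1,j-1}}\le K\ell_{ij}(2+K\bar\eta\ell_{ij})\le3K^2\ell_{ij}\max(1,\bar\eta\ell_{ij}).$$
So $Z_{ij}=\log(\bar\eta\ell_{ij})$ satisfies Lemma 4 with $\varepsilon=\log(\bar\eta/\delta)$ and $\kappa=\log(3K^2)$. Therefore
$$\log\frac{\bar\eta}{K^2P(A)P(B)}\le Z_{a0}+Z_{0b}-Z_{00}\le n\log\frac{\bar\eta}{\delta}+ab\kappa.$$
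Equivalently, $\delta^n\le C\bar\eta^{\,n-1}P(A)P(B)$. The cases $\bar\eta=\delta$ and $\bar\eta=\eta$ give the two terms of (5). ∎

The exponent in Theorem 1 now follows. Let $I$ be a trap of probability $\delta$. By Lemma 1, we may take $A=B=I$ in (2) and in (5), with $a=b=p$. Inequality (2) gives $\delta\le2p\sqrt\eta$, which excludes $\delta\le C\delta^2$ for small $\eta$. Hence $\delta\le C\eta^{1-1/(2p)}\delta^{1/p}$, that is,
$$\delta\le C\eta^\gamma.\tag{7}$$

### 4.3 Identifying the Constant

We now prove the upper bound in (4). Proposition 1 covers $p=2$, so let $p\ge3$. Take $P\in\mathcal B_p$ and a trap $I$ of probability $\delta$. The expression in (4), without its factor $1+o(1)$, is at least $(\beta\eta)^\gamma$. So we may assume
$$(\beta\eta)^\gamma\le\delta\le C\eta^\gamma.\tag{8}$$
All $o(1)$ terms below are uniform over such $P$ and $I$.

The law $Q=P(\cdot\mid I)$ is stationary. For a window of length $m$, put
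$$u_m=\frac{\delta}{P(I\mid\text{window})},\qquad D_m=-E_Q\log u_m.$$
Here $D_m$ is the relative entropy of $Q$ with respect to $P$ on the window. It is finite and does not depend on the position of the window. We have $u_m\ge\delta$ and $D_0=0$. Lemma 1 gives
$$u_p=\delta\quad Q\text{-a.s.},\qquad D_p=\log(1/\delta),\qquad E_Qu_{p-1}\le\eta_p+\delta.\tag{9}$$

Let $L_k^+=\max(L_k,1)$ and $\psi_k=E_Q\log L_k^+$. Lemma 3 and $\log R\le R-1$ yield
$$D_k-D_{k-1}\le D_{k+1}-D_k+\psi_k.\tag{10}$$
Let $V_k$ be the variable $V$ of Lemma 3 at lag $k$, so that $E_QV_k\le\eta_k$. By its definition,
$$\sqrt{L_k^+}-1/\sqrt{L_k^+}\le\sqrt{V_k/u_{k+1}}.$$
Consequently,
$$\log L_k^+\le\sqrt{V_k/u_{k+1}},\qquad L_k^+\le2+V_k/u_{k+1},\qquad u_{k+1}L_k^+\le H(u_{k+1},V_k),\tag{11}$$
where
$$H(u,v)=\Big(\frac{\sqrt v+\sqrt{v+4u}}2\Big)^2=u+\frac v2+\frac12\sqrt{v(v+4u)}.$$
The function $H$ is concave and nondecreasing on $[0,\infty)^2$.

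**Step 1: the lags $k\le p-3$ are negligible.** Put $u_*=\eta^{1-1/(4p-4)}$ and $A=\{u_{k+1}<u_*\}$, with the window placed at $X_{-k:0}$. Since $E[1/u_{k+1}]=1$, we have $P(A)\le u_*$.

Apply Theorem 2 to $A$ and $B=I\in\sigma(X_{1:p})$, with $n=k+1+p\le2p-2$. Dividing by $\delta$ gives
$$Q(A)\le C\max\Big\{u_*,\ \big((\eta/\delta)^{n-1}u_*\big)^{1/n}\Big\}.$$
By (8),
$$(\eta/\delta)^{n-1}u_*\le C\eta^{-\frac{2p-3}{2p-2}}\,u_*=C\eta^{\frac1{4p-4}}.$$
So $Q(A)$ is at most a constant times a positive power of $\eta$. Use the first bound of (11) outside $A$ and the second on $A$. Jensen's inequality gives
$$\psi_k\le\sqrt{\eta/u_*}+Q(A)\log\Big(2+\frac{\eta}{\delta\,Q(A)}\Big)=o(1),$$
where the last term is read as zero if $Q(A)=0$.

**Step 2: the last three lags.** By (9), (11) and Jensen's inequality,
$$\psi_{p-1}\le\log\frac{\eta_{p-1}+2\delta}{\delta},\qquad -D_{p-1}\le\log(\eta_p+\delta),\qquad \psi_{p-2}-D_{p-1}\le\log H(\eta_p+\delta,\eta_{p-2}).\tag{12}$$

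**Step 3: summation.** Write $D_{p-1}$ as the sum of its $p-1$ increments. By (10) and Step 1, each of the first $p-2$ increments is at most $D_{p-1}-D_{p-2}+\psi_{p-2}+o(1)$. Using (10) once more,
$$\begin{aligned}D_{p-1}&\le(p-1)(D_{p-1}-D_{p-2})+(p-2)\psi_{p-2}+o(1)\\&\le(p-1)\big(\log(1/\delta)-D_{p-1}+\psi_{p-1}\big)+(p-2)\psi_{p-2}+o(1).\end{aligned}$$
Rearranging gives
$$(p-1)\log\delta\le(p-1)\psi_{p-1}-2D_{p-1}+(p-2)(\psi_{p-2}-D_{p-1})+o(1).$$
Inserting (12), we obtain
$$\delta^{2(p-1)}\le(1+o(1))\,(\eta_{p-1}+2\delta)^{p-1}(\eta_p+\delta)^2H(\eta_p+\delta,\eta_{p-2})^{p-2}.$$
The radii are balanced and $\delta=o(\eta)$, so dropping $\delta$ on the right changes it by a factor $1+o(1)$. This is the upper bound in (4). ∎

## 5 Consequences for Long-Run Simulation

### 5.1 Time Averages

An ergodic input can still mix very slowly, so Theorem 1 alone does not control finite runs. The next result shows that slow mixing does no more harm, in order of magnitude, than a trap. Write $\bar g_T=T^{-1}\sum_{t=1}^Tg(X_t)$ and $\mu(g)=\int g\,d\mu$.

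**Theorem 3.** *Fix $p\ge2$. There are $C<\infty$ and $\theta<1$, depending only on $p$, such that for all sufficiently small $\eta$, every marginal, every $P\in\mathcal B_p$ and every $t\ge1$,*
$$|\operatorname{Cov}(F,G)|\le C(\theta^t+\eta^\gamma)\tag{13}$$
*whenever $|F|,|G|\le1$, $F$ depends on $(X_s)_{s\le0}$, and $G$ depends on $(X_s)_{s\ge t}$.*

*Suppose also that $\mu$ is atomless, the radii are balanced, and $g$ is bounded and not $\mu$-a.e. constant. Then, uniformly over $T\ge1$ and small $\eta$,*
$$\sup_{P\in\mathcal B_p}E\big(\bar g_T-\mu(g)\big)^2\asymp\frac1T+\eta^\gamma,\tag{14}$$
*with constants depending on $p,\beta,\mu,g$. As $\eta\to0$,*
$$\sup_{P\in\mathcal B_p}\ \lim_{T\to\infty}E\big(\bar g_T-\mu(g)\big)^2=(1+o(1))\,\tau_p\,\|g-\mu(g)\|_{L^\infty(\mu)}^2.\tag{15}$$

Thus the guaranteed accuracy stops improving after about $\eta^{-\gamma}$ steps. For this cost function and $T>p$, the first-order bound of [8, Theorem 4] is
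$$\frac{\operatorname{Var}_\mu(g)}{T}\Big(1+2\sum_{k\le p}(1-k/T)\sqrt{\eta_k}\Big),$$
which tends to zero with $T$. That bound is a statement about fixed $T$. By (14), its remainder becomes the dominant term once $T\gg\eta^{-\gamma}$.

### 5.2 Example: A Queueing Model

Consider a first-come-first-served single-server queue. Suppose the service time of customer $t$ minus the next interarrival time is $\xi_t=g(X_t)+N_t$, where the $N_t$ are i.i.d., have mean zero, and are independent of $X$. This allows dependent service times, dependent interarrival times, or both. The stationary waiting time is [10]
$$W=\sup_{n\ge0}\sum_{t=1}^n\xi_{-t}.$$

**Corollary 1.** *Suppose $g$ is $\mu$-integrable, $\mu(g)<0$ and $\mu\{g>0\}>0$. If $p=1$ and $\eta_1<1$, then $W<\infty$ almost surely for every $P\in\mathcal B_1$. Under the assumptions of Theorem 1,*
$$\sup_{P\in\mathcal B_p}P(W=\infty)=(1+o(1))\,\tau_p.$$
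*In particular, the worst-case stationary mean waiting time is then infinite, however small the radii.*

The effect is visible at moderate radii. Take the M/M/1 queue of [8], with arrival rate $0.8$ and service rate $1$, and let $\eta_1=\eta_2=0.04$. This is about the $\phi^2$-coefficient of a Gaussian pair with correlation $0.2$. Let $U$ be the shortest $4\%$ of interarrival times. By (3), there is a second-order arrival process in the neighborhood, with exactly exponential interarrival marginals, that makes the queue unstable with probability at least $0.00928$. Even with $\eta_1=0$, so that consecutive interarrival times are independent, the construction gives $0.0016$.

## 6 Concluding Remarks

The $\phi^2$-neighborhoods behave differently in the long run as soon as a second lag is admitted. For atomless marginals, they then contain non-ergodic inputs, and Theorem 1 gives the worst case for balanced radii. Some condition on the marginal is necessary. If $\mu$ has finite support and $\eta$ is small, every word of length $p+1$ has positive probability, and $\tau_p=0$.

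Three questions remain. For $p\ge3$, we have not determined $\tau_p$ when the radii are unbalanced. Our estimates are not uniform in $p$. Finally, when the supremum over inputs is taken before the limit in $T$, (14) gives the order of the worst-case error but not its constant.

## A Remaining Proofs

*Lower bound in Theorem 1.* For $p=2$, use (3). Let $p\ge3$. By continuity, there is $c\in(0,\eta_p^{1/(p-1)}]$ such that
$$c^{p-1}+\sqrt{\eta_{p-2}}\,(1-c)\,c^{(p-1)/2}=\eta_p.$$
Solving this as a quadratic in $c^{(p-1)/2}$, and using $c\to0$, gives
$$c^{(p-1)/2}=(1+o(1))\frac{\eta_p}{\sqrt{H(\eta_p,\eta_{p-2})}}.\tag{16}$$
In particular, $c^{p-1}\asymp\eta$.

Choose $U$ with $\mu(U)=c$. Since $\mu$ is atomless, for small $\eta$ we can choose $U$ inside any prescribed set of positive measure. Apply Lemma 2 with
$$r_k=0\quad(k\le p-3),\qquad r_{p-2}=\sqrt{\eta_{p-2}/c^{p-3}},\qquad r_{p-1}=\sqrt{\eta_{p-1}/c^{p-2}}.$$
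These are less than one for small $\eta$, because $r_{p-2}=O(c)$ and $r_{p-1}\asymp\sqrt c$.

We have $w_k=c^k$ for $k\le p-2$, and the choice of $c$ makes $w_{p-1}=\eta_p$. So the last three coefficients equal their radii, the others vanish, and the law belongs to $\mathcal B_p$. Since $a_{p-1}=\eta_p/c^{p-2}=O(c)=o(r_{p-1})$, the trap has probability
$$w_p=\eta_p\big(a_{p-1}+r_{p-1}(1-a_{p-1})\big)=(1+o(1))\,\eta_p\sqrt{\eta_{p-1}}\;c^{-(p-2)/2}.$$
Substituting (16) gives (4). ∎

*Proof of Theorem 3.* The blocks $Y_j=X_{(j-1)p+1:jp}$ form a stationary Markov chain. We first bound covariances of events, then those of functions, and then iterate.

Let $A\in\sigma(Y_0)$ and $B\in\sigma(Y_1)$ have probabilities $x$ and $y$, and put $r=\sqrt{xy}$. We claim that
$$|\operatorname{Cov}(1_A,1_B)|\le r/64+C\eta^\gamma.\tag{17}$$
Theorem 2 bounds the left side by $C_0(r^2+\eta^{1-1/(2p)}r^{1/p})$ for some $C_0\ge1$. By Young's inequality, the second of these two terms is at most $r/128+C\eta^\gamma$. If $r\le1/(128C_0)$, the first is at most $r/128$. If $r>1/(128C_0)$, then (17) follows from (2) for small $\eta$.

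The covariance is also at most $\min(x,y)$ in absolute value. Taking geometric means with $r/64$ gives
$$|\operatorname{Cov}(1_A,1_B)|\le\tfrac18\min\{x^{3/4}y^{1/4},\,x^{1/4}y^{3/4}\}+C\eta^\gamma.\tag{18}$$

Now let $f=f(Y_0)$ and $h=h(Y_1)$ take values in $[0,1]$, and put $x_s=P(f>s)$ and $y_t=P(h>t)$. For $t<s$, the weighted arithmetic–geometric mean inequality gives
$$x_s^{3/4}y_t^{1/4}\le\tfrac34(s/t)^{1/2}x_s+\tfrac14(t/s)^{3/2}y_t.$$
The integral of the right side over $0<t<s<1$ is at most $\frac34Ef^2+\frac14Eh^2$. The region $s<t$ is symmetric. Integrating (18) over the level sets of $f$ and $h$ therefore yields
$$|\operatorname{Cov}(f,h)|\le\tfrac18(Ef^2+Eh^2)+C\eta^\gamma.$$
Splitting into positive and negative parts, we get, for all $|f|,|h|\le1$,
$$|\operatorname{Cov}(f,h)|\le\tfrac14(Ef^2+Eh^2)+C\eta^\gamma.\tag{19}$$

Let $\mathsf K$ be the transition operator of $(Y_j)$, and let $h$ be centered with $|h|\le1$. Taking $f=\mathsf Kh$ in (19) gives
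$$\|\mathsf Kh\|_2^2\le\tfrac13\|h\|_2^2+C\eta^\gamma.$$
Since $\mathsf Kh$ is again centered and bounded by one, iteration gives $\|\mathsf K^mh\|_2^2\le3^{-m}+C\eta^\gamma$. The same holds for the adjoint $\mathsf K^*$. Hence, for centered $f,h$ bounded by one,
$$|\langle f,\mathsf K^jh\rangle|\le\|(\mathsf K^*)^{\lfloor j/2\rfloor}f\|_2\,\|\mathsf K^{\lceil j/2\rceil}h\|_2\le3^{-\lfloor j/2\rfloor}+C\eta^\gamma.$$
Take $j=\lceil t/p\rceil$. By the Markov property, $\operatorname{Cov}(F,G)=\langle f,\mathsf K^jh\rangle$, where $f=E[F\mid Y_0]-EF$ and $h=E[G\mid Y_j]-EG$ are bounded by two. This proves (13).

Summing (13) over lags gives the upper bound in (14). For the lower bound, the i.i.d. input gives $\operatorname{Var}_\mu(g)/T$. Next, fix $0<s<\|g-\mu(g)\|_\infty$. One of the sets $\{g-\mu(g)>s\}$ and $\{g-\mu(g)<-s\}$ has positive measure, and we place $U$ inside it. The extremal input then has
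$$E(\bar g_T-\mu(g))^2\ge s^2w_p=(1+o(1))s^2\tau_p\qquad\text{for every }T.$$
This completes (14). Letting $s$ increase gives the lower bound in (15).

For the upper bound in (15), let $J$ be the main ergodic component, and put $\delta=P(J^c)\le\tau_p$. By the ergodic theorem, $\bar g_T-\mu(g)$ converges to a mean-zero variable bounded by $\|g-\mu(g)\|_\infty$. This limit is constant on $J$, so it is $O(\delta)$ there. Its second moment is therefore at most $\delta\|g-\mu(g)\|_\infty^2+O(\delta^2)$. ∎

*Proof of Corollary 1.* The averages $n^{-1}\sum_{t=1}^n\xi_{-t}$ converge almost surely to the conditional mean of $g(X_0)$ given the invariant $\sigma$-field of $X$. So $W$ is finite where this mean is negative, and infinite where it is positive. For $p=1$, the claim follows from Proposition 1.

For $p\ge2$, let $J$ be the main ergodic component. For every $M>0$,
$$|E[g(X_0);J^c]|\le M\tau_p+\int_{|g|>M}|g|\,d\mu.$$
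The left side thus tends to zero uniformly over $\mathcal B_p$. For small $\eta$ we get $E[g(X_0)\mid J]<0$, and hence $P(W=\infty)\le\tau_p$.

Conversely, place $U$ inside $\{g>0\}$ in the extremal construction. On its trap the drift is positive, so $P(W=\infty)\ge w_p=(1+o(1))\tau_p$. ∎

## References

[1] B. K. Beare. Copulas and temporal dependence. *Econometrica* 78 (2010), 395–410.

[2] R. C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. *Probability Surveys* 2 (2005), 107–144.

[3] R. C. Bradley and W. Bryc. Multilinear forms and measures of dependence between random variables. *Journal of Multivariate Analysis* 16 (1985), 335–367.

[4] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[5] P. Glasserman and X. Xu. Robust risk measurement and model risk. *Quantitative Finance* 14 (2014), 29–58.

[6] M. A. Katsoulakis, L. Rey-Bellet and J. Wang. Scalable information inequalities for uncertainty quantification. *Journal of Computational Physics* 336 (2017), 513–545.

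[7] H. Lam. Robust sensitivity analysis for stochastic systems. *Mathematics of Operations Research* 41 (2016), 1248–1275.

[8] H. Lam. Sensitivity to serial dependency of input processes: A robust approach. Boston University preprint, whose numbering we follow. Revised version in *Management Science* 64 (2018), 1311–1327.

[9] M. Livny, B. Melamed and A. K. Tsiolis. The impact of autocorrelation on queuing systems. *Management Science* 39 (1993), 322–339.

[10] R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proceedings of the Cambridge Philosophical Society* 58 (1962), 497–520.

[11] K. Marton. Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration. *Annals of Probability* 24 (1996), 857–866.

[12] R. Peyre. Tensorizing maximal correlations. arXiv:1004.1602, 2010.

[13] A. Rényi. On measures of dependence. *Acta Mathematica Academiae Scientiarum Hungaricae* 10 (1959), 441–451.
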